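\documentclass[letterpaper,11pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[sort,numbers,compress]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\iprod}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{The Round Complexity of Utilizing Redundancy\\ in Distributed Optimization with Changing Stragglers}
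\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many communication rounds are needed to make full use of redundancy in resilient distributed optimization. A server works with $n$ agents that hold smooth, strongly convex costs with condition number $\kappa$. Up to $f$ agents are Byzantine, and in each round up to $r$ agents straggle, possibly different ones each time, where $n\geq 2f+r+2$. Under the \textit{$(f,r;\epsilon)$-redundancy} of Liu, Gupta and Vaidya, error $3\epsilon$ is attainable. We show that attaining it takes more than $\binom{n-2f}{r}$ rounds in the worst case, once $\kappa$ and the dimension exceed a fixed polynomial in $n$. The bound applies to all randomized algorithms, with unlimited local computation and arbitrary messages of $2^n$ bits, and to every error below $\sqrt{\kappa/\mathrm{poly}(n)}\,\epsilon$. An algorithm with $\binom{n}{2f}$ gradients per message matches it up to a factor $\widetilde O(n^2\kappa)$, while error $O(\sqrt\kappa\,\epsilon)$ takes only $\widetilde O(\kappa)$ such rounds. In particular, a constant fraction of stragglers can force exponentially many rounds even though no agent is faulty. For $f=0$, again with polynomial dimension and condition number, we prove the same bound $\binom nr$ for two further tasks. One is to approximately minimize \textit{any} reweighting of the costs that gives weight at least $n^{-2}$ to each of $n-r$ agents. The other, for first-order algorithms, is to minimize \textit{exactly} redundant Polyak--\L{}ojasiewicz costs.
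\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{sec:intro}

In server-based distributed optimization, each agent $i\in[n]=\{1,\dots,n\}$ holds a cost $Q_i:\R^d\to\R$, and a server seeks a minimizer of their sum. For a set $S$ of agents we write
\begin{equation*}
 Q_S=\frac1{|S|}\sum_{i\in S}Q_i,\qquad x_S=\arg\min_{x\in\R^d}Q_S(x).
\end{equation*}
All minimizers used in this paper are unique. Two things can keep the server from finding $x_{[n]}$. Up to $f$ agents may be \textit{Byzantine} and send arbitrary messages, and up to $r$ agents may be \textit{stragglers}, whose messages are late. Following Liu, Gupta and Vaidya \citep{source}, we call the four resulting settings Problems A--D; see Table~\ref{tab:problems}. They introduced the following goal, together with a condition under which it can be met.\footnote{We read the set inclusions in their definition as non-strict, so that it is not vacuous for $f=0$.}

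\begin{definition}[$(f,r;\epsilon)$-resilience]
An algorithm is $(f,r;\epsilon)$-resilient if, with at most $f$ faulty agents and at most $r$ stragglers, its output $\widehat x$ satisfies $\norm{\widehat x-x_\cH}\leq\epsilon$ for every set $\cH$ of $n-f$ non-faulty agents.
\end{definition}

\begin{definition}[$(f,r;\epsilon)$-redundancy]
The costs are $(f,r;\epsilon)$-redundant if $\norm{x_S-x_{S'}}\leq\epsilon$ whenever $S'\subseteq S\subseteq[n]$, $|S|=n-f$ and $|S'|\geq n-2f-r$.
\end{definition}

Under redundancy, any $n-2f-r$ non-faulty agents determine the answer to within $\epsilon$. It is therefore natural to proceed in each round with the first $n-r$ replies. This is the method of \citep{source}. For $f=0$ and condition number $\kappa<n/r$, it is shown there to have error at most $2r\kappa\epsilon/(1-r\kappa/n)$. That guarantee is much weaker than $\epsilon$, and it requires strong convexity. We ask whether a better algorithm could remove these limitations in a reasonable number of rounds.

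\begin{table}[t]
\centering
\caption{Worst-case rounds for error $3\epsilon$ under $(f,r;\epsilon)$-redundancy, up to a factor $\widetilde O(n^2\kappa)$. Here $n\geq2f+r+2$, the bandwidth is $2^n$, and $\kappa$ and $d$ exceed a fixed polynomial in $n$.}
\label{tab:problems}
\medskip
\begin{tabular}{c|c|c}
 & No faulty agents & Faulty agents\\
\midrule
Synchronous & A:\quad $1$ & B:\quad $1$\\
\midrule
Asynchronous & C:\quad $\binom nr$ & D:\quad $\binom{n-2f}{r}$
\end{tabular}
\end{table}

\subsection{Rounds and bandwidth}
\label{sub:model}

In round $t$ the server sends an arbitrary request to each agent. A set $R_t$ of at most $r$ agents straggles. The server receives the replies of all other agents, together with any of their replies that were delayed earlier. We call $R_1,R_2,\dots$ the \textit{schedule}.

An algorithm has \textit{bandwidth} $B$, a positive integer, if every reply of agent $i$ consists of
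\begin{enumerate}[nosep,label=(\roman*)]
\item the exact values and gradients of $Q_i$ at up to $B$ points named by the server, and
\item $B$ bits that depend arbitrarily on the whole function $Q_i$ and on all requests so far.
\end{enumerate}
The algorithm is \textit{first-order} if it uses only (i). Computation is unlimited and randomness is shared. The model thus covers stale gradients and variance reduction, as well as local training, proximal steps and second-order information sent with finite precision.

We allow the costs to have more redundancy than the number of stragglers requires, namely $(f,p;\epsilon)$-redundancy with $p\geq r$. Throughout the paper $n\geq3$ and
\begin{equation}
\label{eqn:lambda}
 0\leq r\leq p,\qquad k\triangleq n-2f-p\geq2,\qquad \Lambda\triangleq\binom{n-2f}{r}\Big/\binom pr .
\end{equation}
The setting of \citep{source} is $p=r$, where $\Lambda=\binom{n-2f}{r}$.

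\subsection{The remaining question in the problem space}
\label{sub:results}

Algorithm~\ref{alg} makes full use of redundancy by brute force. It keeps a separate gradient descent for each of many subsets of agents, so that one of them advances no matter who straggles. Its error is close to $2\epsilon$, and it takes $\widetilde O(n^2\kappa\Lambda)$ rounds.

\begin{algorithm}[t]
\caption{Subset-wise gradient descent under $(f,p;\epsilon)$-redundancy}
\label{alg}
\textbf{Input:} $n,f,r,p$, the smoothness constant $\mu$, and a number of steps $J$.

A \textit{committee} is a set of $n-2f$ agents. Steps 1 and 2 are executed for all committees $C$ in parallel.
\begin{description}[nosep]
\item[Step 1:] Choose a family $\cF_C$ of at most $\lceil n\Lambda\rceil$ subsets of $C$, each of size $k$, such that every set of at most $r$ agents is disjoint from one of them. For each $S\in\cF_C$, start a run of gradient descent on $Q_S$ at $0$, with step size $1/\mu$.
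\item[Step 2:] For $k\lceil n\Lambda\rceil J$ rounds, ask each agent of $C$ for one gradient that some run is waiting for, if there is one. A run takes a step when it has all $k$ gradients. Let $x^C$ be the result of the first run to complete $J$ steps, or $0$ if none does.
\item[Step 3:] Among the sets $U$ of $n-f$ agents, choose one for which the smallest ball containing $\{x^C:C\subseteq U\}$ has the least radius. Output the center of that ball.
\end{description}
\end{algorithm}

Our main result is that this brute force is optimal up to polynomial factors. When $\kappa$ and $d/\log_2(2B)$ exceed a fixed polynomial in $n$, each of the following tasks needs more than $\Lambda$ rounds.
\begin{itemize}
\item For $f=0$ and without redundancy: approximately minimizing \textit{any} weighted average of the costs in which $k$ agents have weight at least $n^{-2}$ (Theorem~\ref{thm:weights}).
\item Under $(f,p;\epsilon)$-redundancy: reaching error $3\epsilon$, or any error below $\sqrt{\kappa/\mathrm{poly}(n)}\,\epsilon$ (Theorem~\ref{thm:lower}). Error $O(\sqrt\kappa\,\epsilon)$ takes only $\widetilde O(\kappa)$ rounds at bandwidth $\binom n{2f}$ (Theorem~\ref{thm:upper}).
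\item For $f=0$ and first-order algorithms: approximating the common minimizer of exactly redundant costs that satisfy the Polyak--\L{}ojasiewicz inequality in place of strong convexity (Theorem~\ref{thm:pl}).
\end{itemize}
The bounds hold even if the algorithm knows the schedule in advance. It is essential that the stragglers change: if they never return, polynomially many rounds suffice. On the other hand, exponentially many rounds can be necessary even when the agents straggle independently of one another (Theorem~\ref{thm:variants}).

The proof has three parts. A critical branching process produces a schedule of $\lfloor\Lambda\rfloor$ rounds during which no set of $k$ agents is heard from in full more than polynomially many times. Next, every large set of agents receives its own pointer-chasing problem, which it cannot finish under this schedule. Finally, all these problems are embedded at once in convex costs of polynomial dimension and condition number. The weights given to the agents select which of the problems the minimizer solves.

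Section~\ref{sec:related} discusses related work. Section~\ref{sec:convex} treats strongly convex costs and Section~\ref{sec:nonconvex} treats non-convex costs. Section~\ref{sec:summary} summarizes the results and their limitations. The proofs are in the appendices.

\section{Related work}
\label{sec:related}

\textbf{Redundancy in cost functions} Gupta and Vaidya \citep{gupta2020} characterized exact Byzantine resilience by exact redundancy. Liu, Gupta and Vaidya \citep{approx} showed that $(f,0;\epsilon)$-redundancy is necessary for error $\epsilon$, and sufficient for error $2\epsilon$ when agents can send their entire costs. Step~3 of Algorithm~\ref{alg} is a variant of their selection rule. Stragglers were added in \citep{async,source,impact}, which analyze gradient descent with the first $n-r$ replies. We know of no earlier super-polynomial round lower bound for this setting.

\textbf{Asynchronous optimization} Su and Vaidya \citep{su2015} proposed to minimize some reweighting of the costs in which many agents have substantial weight. For scalar costs they gave simple iterative algorithms and discussed their extension to asynchronous systems. Theorem~\ref{thm:weights} shows that this goal can take exponentially many rounds in high dimension.

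Tyurin and Richt\'arik \citep{tyurin2023} determined optimal time complexities for stochastic optimization with agents of fixed speeds. For identical costs, Begunov and Tyurin \citep{begunov2026} show that dropping stragglers is optimal even when a constant fraction of the agents is idle in an adversarial pattern. For different costs, Tyurin \citep{tyurin2026} shows that similarity and weak interpolation do not remove the dependence on slow agents, while strong interpolation together with a local Polyak--\L{}ojasiewicz condition does so for convex costs. In those lower bounds for different costs, a slow agent holds information that the others lack. In ours every agent is dispensable. Gradient coding \citep{tandon2017} avoids the difficulty by storing each cost at $r+1$ agents, which is outside our model.

\textbf{Communication lower bounds} The communication complexity of convex optimization goes back to Tsitsiklis and Luo \citep{tsitsiklis1987}. Arjevani and Shamir \citep{arjevani2015} proved synchronous round lower bounds under a structural assumption on the algorithm. Assadi, Karpov and Zhang \citep{assadi2019} proved trade-offs between rounds and communication for linear programming. Changing message losses are a classical obstacle to consensus \citep{santoro1989}, and failures can raise the communication cost of aggregation in networks exponentially \citep{chen2014}.

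\textbf{Borrowed tools} Lemma~\ref{lem:chase} is a multi-party form of the pointer-chasing argument of Nisan and Wigderson \citep{nisan1993}; see also \citep{yehudayoff2020}. The polytopes of Lemma~\ref{lem:embed} are in the spirit of local-consistency relaxations \citep{wainwright2008}. Step~1 of Algorithm~\ref{alg} uses a standard random covering. Theorem~\ref{thm:upper}(b) is a standard stability estimate for gradient descent on changing functions, of the kind studied by Hendrickx and Rabbat \citep{hendrickx2020}; we include it to show that Theorem~\ref{thm:lower} is sharp in $\kappa$.

\section{Problems C and D}
\label{sec:convex}

The upper bounds in this section use two assumptions.

\begin{assumption}
\label{assum:smooth}
The cost of each non-faulty agent is $\mu$-smooth, that is, its gradient is $\mu$-Lipschitz.
\end{assumption}

\begin{assumption}
\label{assum:convex}
For every set $S$ of at least $k$ non-faulty agents, $Q_S$ is $\gamma$-strongly convex and $\norm{x_S}\leq\Gamma$.
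\end{assumption}

The constants are known to the algorithm. For a tolerance $0<\delta\leq\Gamma$ we put
\[
 \kappa=\mu/\gamma,\qquad J=\left\lceil\kappa\ln(2\Gamma/\delta)\right\rceil .
\]
In the lower bounds of this section, each individual cost is strongly convex. In all theorems, $c$ denotes one sufficiently large absolute constant.

\subsection{Asynchronous optimization}

Consider Problem C, at first without redundancy. The server cannot insist on the full sum, since some agents may never answer. We therefore let it choose its own objective. A probability vector $w\in\R^n$ is \textit{$k$-admissible} if at least $k$ of its entries are at least $n^{-2}$. We write $x_w$ for the minimizer of $\sum_iw_iQ_i$.

Every probability vector with $\max_iw_i\leq1/k$ is $k$-admissible, since otherwise its entries would sum to less than $(k-1)/k+1/n\leq1$. In particular, the uniform weights on any set of at least $k$ agents are $k$-admissible.

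\begin{theorem}
\label{thm:weights}
Let $f=0$.
\begin{enumerate}[label=(\alph*)]
\item There is a schedule with the following property. Let $d\geq n^c\log_2(2B)$, and consider any randomized algorithm of bandwidth $B$ that uses at most $\Lambda$ rounds. Then there are $2$-smooth, $n^{-c}$-strongly convex costs, with $\norm{x_w}\leq n^c$ for all $k$-admissible $w$, such that with probability at least $9/10$,
\[
 \norm{\widehat x-x_w}>\tfrac12\quad\text{for every $k$-admissible }w.
\]
\item Under Assumptions~\ref{assum:smooth} and \ref{assum:convex} and for every schedule, Algorithm~\ref{alg} outputs a point within $\delta$ of $x_S$ for some set $S$ of $k$ agents. It has bandwidth $1$ and uses $k\lceil n\Lambda\rceil J$ rounds.
\end{enumerate}
\end{theorem}

Dropping stragglers is often thought of as optimizing a reweighted objective. Part (a) shows that, in the worst case, no algorithm does even this within $\Lambda$ rounds. For $f=0$ we have $\Lambda=\binom nk/\binom{n-r}k\geq e^{kr/n}$. So when one percent of the agents straggle, the number of rounds grows exponentially with the number $k$ of agents that must be taken into account.

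\subsection{Asynchronous Byzantine optimization}

We now assume redundancy and allow faulty agents. The next theorem is our main result. It covers Problem D, and Problem C when $f=0$.

\begin{theorem}
\label{thm:lower}
There is a schedule with the following property. Let $\epsilon>0$, $\kappa\geq n^c$ and $d\geq n^c\log_2(2B)$, and consider any randomized algorithm of bandwidth $B$ that uses at most $\Lambda$ rounds. Then there are
\begin{itemize}[nosep]
\item $(f,p;\epsilon)$-redundant costs that satisfy Assumptions~\ref{assum:smooth} and \ref{assum:convex} with $\mu/\gamma=\kappa$ and $\Gamma=\sqrt\kappa\,\epsilon$, and
\item $f$ faulty agents, which follow the algorithm using other fixed costs,
\end{itemize}
such that, for the set $\cH$ of non-faulty agents, with probability at least $0.49$,
\[
 \norm{\widehat x-x_\cH}\geq\sqrt{\kappa/n^c}\;\epsilon .
\]
\end{theorem}

Both the number of rounds and the dependence of the error on $\kappa$ are matched by algorithms.

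\begin{theorem}
\label{thm:upper}
Suppose that Assumptions~\ref{assum:smooth} and \ref{assum:convex} hold and that the costs are $(f,p;\epsilon)$-redundant. For every schedule, deterministic first-order algorithms of bandwidth $\binom n{2f}$ achieve
\begin{enumerate}[nosep,label=(\alph*)]
\item $(f,r;2\epsilon+\delta)$-resilience in $k\lceil n\Lambda\rceil J$ rounds (Algorithm~\ref{alg});
\item $(f,r;5\sqrt\kappa\,\epsilon+\delta)$-resilience in $8J$ rounds.
\end{enumerate}
\end{theorem}

Take $p=r$, $\kappa\geq16n^c$ and $\delta=\epsilon$. The two theorems then give Table~\ref{tab:problems}. For $p>r$ they also measure the value of surplus redundancy: it divides the number of rounds by $\binom pr$.

\subsubsection{Other patterns of delay, and large systems}

The next theorem shows which features of the schedule matter. Its last part removes the requirement that $\kappa$ be large compared with $n$. The upper bounds use the assumptions and the bandwidth of Theorem~\ref{thm:upper}.

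\begin{theorem}
\label{thm:variants}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \emph{Crashes.} If $R_1\subseteq R_2\subseteq\cdots$, then error $2\epsilon+\delta$ is attainable in $(r+1)J$ rounds.
\item \emph{Bounded delays.} If no agent straggles in more than $\tau$ consecutive rounds, then error $2\epsilon+\delta$ is attainable in $(\tau+1)J$ rounds. Theorem~\ref{thm:lower} holds for a schedule of this kind, with $\min\{\tau,\Lambda\}$ in place of $\Lambda$.
\item \emph{Independent outages.} Let $r\geq26$, $k\geq n/2$ and $N=2^{\lfloor r/26\rfloor-1}$. For every agent and every dyadic subinterval of $\{1,\dots,N\}$, independently with probability $8/n$, let the agent straggle throughout the interval. With probability at least $1-2^{-r/2}-4^{-n}$, this schedule has at most $r$ stragglers per round and Theorem~\ref{thm:lower} holds for it, with $N$ in place of $\Lambda$.
\item \emph{Large systems.} Let $f=0$ and $p=r\leq n/2$, and let $n_0$ be a multiple of $4$ with $8\leq n_0\leq n$. For $\kappa\geq n_0^c$ and $d\geq n_0^c\log_2(2nB)$, Theorem~\ref{thm:lower} holds with error $\sqrt{\kappa/n_0^c}\,\epsilon$ and with $(4/3)^{\lfloor rn_0/(2n)\rfloor}$ in place of $\Lambda$.
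\end{enumerate}
\end{theorem}

By (ii), in the range of Theorem~\ref{thm:lower}, the better of two simple strategies is optimal up to polynomial factors: wait for the slowest agent, or enumerate subsets. For (iv), fix $r/n\in(0,1/2]$ and $a\in(0,1/2]$, and take $n_0$ close to $\min\{n,\kappa^{2a/c}\}$. For large $n$, $\kappa$ and $d$, an error below $\kappa^{1/2-a}\epsilon$ then needs $2^{\Omega(\min\{n,\kappa^{2a/c}\})}$ rounds.

\section{Non-convex learning problems}
\label{sec:nonconvex}

Costs in machine learning are usually not convex. It is suggested in \citep{source} that the benefits of redundancy should extend to such costs, in part because they are often strongly convex near their minimizers. We examine this for $f=0$, for exact redundancy, and for a class on which synchronous gradient descent converges linearly.

\begin{assumption}
\label{assum:pl}
There is a point $x^*$ with $\norm{x^*}\leq\Gamma$ such that, for every set $S$ of at least $k$ agents, $x^*$ is the unique minimizer of $Q_S$ and the Polyak--\L{}ojasiewicz inequality holds:
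\[
 \norm{\nabla Q_S(x)}^2\geq2\gamma\left(Q_S(x)-Q_S(x^*)\right)\quad\text{for all }x\in\R^d.
\]
\end{assumption}

Costs that satisfy Assumption~\ref{assum:pl} are $(0,p;0)$-redundant, and $x^*$ is the only stationary point of each $Q_S$ with $|S|\geq k$.

\begin{theorem}
\label{thm:pl}
Let $f=0$.
\begin{enumerate}[label=(\alph*)]
\item There is a schedule with the following property. Let $d\geq n^c\log_2(2B)$, and consider any randomized first-order algorithm of bandwidth $B$ that uses at most $\Lambda$ rounds. Then there are costs that satisfy Assumptions~\ref{assum:smooth} and \ref{assum:pl} with $\mu=1/\gamma=\Gamma=n^c$, such that $\norm{\widehat x-x^*}>1/3$ with probability at least $9/10$. Within distance $1/5$ of $x^*$, all $n$ costs equal the same strongly convex quadratic.
\item Under Assumptions~\ref{assum:smooth} and \ref{assum:pl} and for every schedule, Algorithm~\ref{alg} with $J=\lceil\kappa\ln(2\kappa\Gamma^2/\delta^2)\rceil$ outputs a point within $\delta$ of $x^*$. It has bandwidth $1$ and uses $k\lceil n\Lambda\rceil J$ rounds.
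\end{enumerate}
\end{theorem}

\subsection{Discussions}

For strongly convex costs with exact redundancy, stragglers are harmless: Theorem~\ref{thm:upper}(b) gives linear convergence at a rate that does not depend on $r$. The reason is that a gradient step on any $Q_S$ reduces the same quantity, the distance to $x^*$. Under Assumption~\ref{assum:pl}, gradient descent on each $Q_S$ still reaches $x^*$ quickly, but different sets may take different routes. Theorem~\ref{thm:pl} shows that a first-order algorithm cannot, in general, combine partial progress along these routes.

\section{Summary}
\label{sec:summary}

We studied the number of rounds needed to turn $(f,r;\epsilon)$-redundancy into an error of a small multiple of $\epsilon$. For sufficiently large polynomial dimension and condition number, and with bandwidth $2^n$, it is $\binom{n-2f}r$ up to polynomial factors. For $f=0$ the same number governs the minimization of arbitrary admissible reweightings, and the first-order minimization of exactly redundant Polyak--\L{}ojasiewicz costs. Consequently, in this model, an algorithm that uses polynomially many rounds against a constant fraction of stragglers must have an error that grows with the condition number.

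\textbf{Discussion on limitations} The results concern the worst case. The hard costs have exponentially long descriptions. Some such feature is unavoidable, since an agent can upload a cost that has a short description, such as a quadratic. The constant $c$ is large: the condition number in Lemma~\ref{lem:embed} is of order $n^{36}$, and we have not tried to reduce it. Our lower bounds give nothing beyond one round when $r\kappa<n$, the regime analyzed in \citep{source}. For $f>0$, the matching algorithm has bandwidth $\binom n{2f}$ and searches over subsets, so more rounds may be needed at smaller bandwidth. Finally, Theorem~\ref{thm:pl}(a) is proved only for first-order algorithms.

\appendix
\newpage
\section{Proofs of theorems in Section~\ref{sec:convex}}

We first prove the lemmas shared by all the lower bounds. Throughout, $T=4n^5$ and $\cS=\{S\subseteq[n]:|S|\geq k\}$.

\subsection{Lemma~\ref{lem:schedule} on schedules}

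A schedule $R_1,\dots,R_N$ is \textit{blocking} for a committee $C$ if the following holds for every $S\subseteq C$ with $|S|\geq k$. The rounds can be partitioned into at most $T/2$ intervals, each of which either is a single round or has a member of $S$ that straggles throughout it.

\begin{lemma}
\label{lem:schedule}
Every committee $C$ has a blocking schedule with $\lfloor\Lambda\rfloor$ rounds and $r$ stragglers per round.
\end{lemma}

\begin{proof}
\textbf{First}, we grow a random tree of depth at most $r$ whose nodes are labelled by subsets of $C$. The root has label $\varnothing$. A node of depth $j<r$ with label $I$ gets a child with label $I\cup\{i\}$ with probability $1/(p-j)$, independently for each $i\in C\setminus I$ and for each node. Different nodes may have the same label. The number $X$ of nodes of depth $r$ satisfies $X\leq n^n$ and
\[
 \E X=\prod_{j=0}^{r-1}\frac{|C|-j}{p-j}=\Lambda .
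\]

\textbf{Second}, we show that few labels lie inside any set $U\subseteq C$ of size $p$. Let $Z_j$ count the nodes of depth $j$ whose label lies inside $U$. For $j<r$, each such node has a binomial number of such children, with parameters $p-j$ and $1/(p-j)$, and hence with mean $1$. Therefore, for $1\leq j\leq r$ and $\theta>0$,
\[
 \E\left[e^{\theta Z_j}\mid Z_{j-1}\right]\leq\exp\left((e^\theta-1)Z_{j-1}\right).
\]
Since $e^{1/(j+1)}-1\leq1/j$, we get $\E e^{Z_j/(j+1)}\leq\E e^{Z_{j-1}/j}\leq\dots\leq e^{Z_0}=e$. As $j+1\leq n$, Markov's inequality gives $\Pr(Z_j>2n^3)\leq e^{1-2n^2}$.

Call the tree \textit{good} if $Z_j\leq2n^3$ for all $j$ and all $U$. Trees that are not good contribute at most $n^n\cdot n2^ne^{1-2n^2}<1$ to $\E X$. Hence some good tree has $X>\Lambda-1$, that is, $X\geq\lfloor\Lambda\rfloor$. List its nodes of depth $r$ in depth-first order. The labels of the first $\lfloor\Lambda\rfloor$ of them form the schedule.

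\textbf{Third}, let $S\subseteq C$ with $|S|\geq k$, and let $U$ be the complement in $C$ of some $k$ members of $S$. Then $|U|=p$. Call a node \textit{inside} if its label lies inside $U$. There are at most $2n^4$ inside nodes, and they form a subtree containing the root.

An inside node of depth $r$ gives at most a single round. Every other node of depth $r$ lies in the subtree of exactly one node that is not inside but has an inside parent. The rounds in such a subtree form an interval. The label of its root contains a member of $S$, and this member straggles throughout the interval. Each inside node accounts for at most $n$ intervals, so there are at most $2n^5=T/2$ in all.
\end{proof}

\subsection{Lemmas~\ref{lem:chase} and \ref{lem:hide} on pointer chasing}

Let $V=\{0,1\}^m$, with bitwise addition $\oplus$. Suppose that each member $i$ of a set $S$ holds tables $P_{i,1},\dots,P_{i,T}:V\to V$. Define
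\begin{equation}
\label{eqn:chase}
 v_0=0,\qquad v_j=\bigoplus_{i\in S}P_{i,j}(v_{j-1})\quad(1\leq j\leq T).
\end{equation}
We call $v_T$ the \textit{result}. A \textit{protocol} is a sequence of public messages whose speakers and lengths are fixed in advance. Each message is a function of the speaker's tables and of the earlier messages. Speakers without tables are allowed.

\begin{lemma}
\label{lem:chase}
Let $|S|\geq2$, and let the tables be independent and uniformly random. Consider a protocol whose transcript $\Pi$ has at most $M$ bits. Suppose that it can be cut into at most $T$ consecutive phases, in each of which some member of $S$ is silent. Let $v$ be uniform on $V$ and independent of $\Pi$. Then $(\Pi,v_T)$ and $(\Pi,v)$ have total variation distance at most $T\sqrt{(M+Tm)2^{-m}}$.
\end{lemma}

\begin{proof}
Let $i_j$ be silent in phase $j$. By merging phases and appending empty ones, we may assume that there are exactly $T$ phases and that $i_j\neq i_{j+1}$. Condition on all tables $P_{i,j}$ with $i\neq i_j$; it suffices to prove the bound under this conditioning. The tables $F_j=\bigoplus_iP_{i,j}$ are independent and uniform, and the remaining input of agent $i$ is equivalent to $X_i=(F_j:i_j=i)$.

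Extend the protocol by letting $i_j$ announce $v_j=F_j(v_{j-1})$ after phase $j$. Let $Y_j$ be the extended transcript just before this announcement. It has at most $M+Tm$ bits. The inputs that produce a given partial transcript form a product set, and each message restricts only its speaker's factor. So the $X_i$ remain independent given a partial transcript, and a message does not change the conditional law of any other agent's input.

Let $\Delta_j$ be the expected total variation distance between the law of $v_j$ given $Y_j$ and the uniform law. Since $i_1$ is silent in phase $1$, we have $\Delta_1=0$. For $j<T$, let $D(y,v)\in[0,1]$ be the distance from uniform of the law of $F_{j+1}(v)$ given $Y_j=y$. Agent $i_{j+1}$ says nothing between $Y_j$ and $Y_{j+1}$, so the law of $F_{j+1}$ given $Y_{j+1}$ equals its law given $Y_j$. Also, $v_j$ is part of $Y_{j+1}$. Hence
\[
 \Delta_{j+1}=\E D(Y_j,v_j)\leq\Delta_j+2^{-m}\sum_{v\in V}\E D(Y_j,v).
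\]
By the inequalities of Pinsker and Jensen, and because the entries of $F_{j+1}$ are independent, the last term is at most
\[
 \Big(2^{-m}\sum_{v\in V}I(F_{j+1}(v);Y_j)\Big)^{1/2}\leq\left(2^{-m}I(F_{j+1};Y_j)\right)^{1/2}\leq\sqrt{(M+Tm)2^{-m}},
\]
where $I$ denotes mutual information in bits. Summing over $j$ bounds $\Delta_T$. The claim follows because $\Pi$ is part of $Y_T$.
\end{proof}

We now give every $S\in\cS$ its own instance of \eqref{eqn:chase}, with tables $P_{S,i,j}$ held by the agents $i\in S$. Fix $\ell\leq m$, and let $V_0\subseteq V$ consist of the strings whose last $m-\ell$ bits are zero. For a function $b:\cS\to V_0$, let $\cD_b$ be the following distribution on tables.
\begin{enumerate}[nosep]
\item Draw all tables independently and uniformly. We call these the \textit{raw} tables.
\item Set to zero the last $m-\ell$ bits of every entry of every last table $P_{S,i,T}$. Let $o_S\in V_0$ be the result of $S$ at this point.
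\item For each $S$, add $o_S\oplus b(S)$ to every entry of $P_{S,\min S,T}$.
\end{enumerate}
Under $\cD_b$, the result of $S$ is $b(S)$. The server's \textit{view} consists of the shared randomness and all replies delivered to it.

\begin{lemma}
\label{lem:hide}
Fix a blocking schedule for $C$. Consider a randomized algorithm whose inputs are the agents' tables and whose replies are bit strings of fixed lengths, with at most $M$ bits in all. If $b(S)=b'(S)$ for all $S\not\subseteq C$, then the views under $\cD_b$ and $\cD_{b'}$ have total variation distance at most
\[
 2^{n+1}T\sqrt{(2^\ell M+Tm)2^{-m}}.
\]
\end{lemma}

\begin{proof}
We change $b$ into $b'$ one set at a time, in at most $2^n$ steps. So suppose that they differ only at one set $S\subseteq C$. Condition on the shared randomness and on the tables of all other sets.

For $\sigma\in V_0$, let $\Pi^\sigma$ be the list of delivered replies when $\sigma$ is added in step~3 in place of $o_S\oplus b(S)$. Order the list by round of delivery, and within a round by agent. The server's requests are functions of replies delivered earlier. So $\Pi^\sigma$ is the transcript of a protocol on the raw tables of $S$. Run these $2^\ell$ protocols side by side. This gives one protocol, with a transcript $\Pi$ of at most $2^\ell M$ bits.

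Take the partition of the rounds that the blocking property gives for $S$. An interval throughout which a member of $S$ straggles is one phase with a silent member. A single round splits into two such phases: cut it after the turn of agent $\min S$, and use $|S|\geq2$. Hence Lemma~\ref{lem:chase} applies.

It follows that $(\Pi,o_S)$ is within $\Delta=T\sqrt{(2^\ell M+Tm)2^{-m}}$ of $(\Pi,\sigma)$, where $\sigma$ is uniform on $V_0$ and independent of $\Pi$. Both $\Pi^{o_S\oplus b(S)}$ and $\Pi^{o_S\oplus b'(S)}$ are therefore within $\Delta$ of $\Pi^\sigma$, and so within $2\Delta$ of each other.
\end{proof}

\subsection{Lemma~\ref{lem:embed} on convex embedding}

\begin{lemma}
\label{lem:embed}
There is an absolute constant $c_0$ such that the following holds for every $d\geq n^{c_0}m$. There are numbers $\nu\in[n^{-c_0},1]$ and $\rho\in[1,n^{c_0}]$, a linear map $A$ on $\R^d$ with $\norm A\leq1$, and unit vectors $(a_s)_{s\in V}$ with $|\iprod{a_s}{a_{s'}}|\leq1/5$ for $s\neq s'$, none of which depend on the tables. There are also costs $G_i:\R^d\to\R$, where $G_i$ depends only on the tables of agent $i$, such that:
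\begin{enumerate}[nosep,label=(\roman*)]
\item $G_i$ is $2$-smooth and $\nu$-strongly convex, $G_i\geq1$, and $G_i(0)\leq n^{c_0}$.
\item Agent $i$ can convey the exact value and gradient of $G_i$, at a point known to the server, with $n^{c_0}m^2$ bits.
\item Suppose that every $S\in\cS$ has result $s$. Then for every $k$-admissible $w$, the minimizer $z_w$ of $\sum_iw_iG_i$ satisfies $\norm{z_w}\leq\rho$ and $\norm{Az_w-a_s}\leq1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{First}, we break \eqref{eqn:chase} into $L=nT$ steps, each known to a single agent. A \textit{state} is a pair $(v,v')\in V\times V$, and the initial state is $q_0=(0,0)$. For $S\in\cS$ and $t=(j-1)n+i$ with $j\in[T]$ and $i\in[n]$, define a map $\phi_{S,t}$ on states as follows. If $i\in S$, it replaces $v'$ by $v'\oplus P_{S,i,j}(v)$. After that, if $i=n$, it replaces $(v,v')$ by $(v',0)$.

The \textit{owner} of step $t$ under $S$ is $i$ if $i\in S$, and $\min S$ otherwise. The owner belongs to $S$ and knows $\phi_{S,t}$. After $jn$ steps the state is $(v_j,0)$.

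Let $\theta=1/(2L+1)$ and $D=8m/\theta^2$. Choose a unit vector $a_q\in\R^D$ for each state $q$, such that $|\iprod{a_q}{a_{q'}}|\leq\theta$ for $q\neq q'$. Normalized random sign vectors work: by Hoeffding's inequality a pair fails with probability at most $2e^{-4m}$, and there are fewer than $2^{4m}/2$ pairs. For $s\in V$ put $a_s=a_{(s,0)}$.

A \textit{record} is a tuple $(S,q_1,\dots,q_L)$ with $S\in\cS$ and arbitrary states $q_t$. Its \textit{encoding} is
\[
 (\one_S,a_{q_1},\dots,a_{q_L})\in\R^n\times(\R^D)^L,
\]
which has squared norm at most $2L$. Agent $i$ \textit{accepts} the record if $q_t=\phi_{S,t}(q_{t-1})$ for every step $t$ that it owns under $S$. Let $K_i$ be the convex hull of the encodings of the records that $i$ accepts. The \textit{true record} of $S$, in which every step is correct, is accepted by all $n$ agents.

Put
\[
 g=\frac1{120n^3},\qquad\zeta=\frac1{400L},\qquad\lambda=\frac{g^2\zeta}{L},\qquad\vartheta_h=(2h-1)g\quad(1\leq h\leq60n).
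\]
For $z=(u,z_1,\dots,z_L)\in\R^n\times(\R^D)^L$, define
\[
 G_i^h(z)=\frac12\dist(z,K_i)^2+\lambda\iprod{\vartheta_h\one_{[n]}-\one_{\{i\}}}{u}+\frac{\lambda^2}2\norm z^2+3 .
\]
Let $G_i$ be the sum of the $60n$ functions $G_i^h$, each on its own copy of this space. On any remaining coordinates of $\R^d$, add $\lambda^2/2$ times the squared norm. Let $A$ be the average of the last blocks $z_L$ of the $60n$ copies, and let $\nu=\lambda^2$. The construction uses $60n(n+LD)\leq n^{O(1)}m$ coordinates.

\textbf{Second}, we check (i) and (ii). The function $\frac12\dist(\cdot,K_i)^2$ is convex and $1$-smooth. Its gradient at $z$ is $z$ minus the projection of $z$ onto $K_i$. For every probability vector $w$ we have $\norm{\vartheta_h\one_{[n]}-w}\leq2$. So the two middle terms of $G_i^h$ sum to at least $-2$. Also $G_i^h(0)\leq L+3$. This gives (i).

By Carath\'eodory's theorem, the projection of $z$ onto $K_i$ lies in the convex hull of at most $n+LD+1$ accepted encodings. It is then also the projection of $z$ onto that smaller hull. For each copy, the agent sends these records, using $n+2mL$ bits per record. The server can then compute the projection exactly. This gives (ii).

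\textbf{Third}, we show that the weights select a set. Fix a $k$-admissible $w$ and an index $h$. Let $z=(u,z_1,\dots,z_L)$ minimize $\sum_iw_iG_i^h$, and put
\[
 \mathbf c=\vartheta_h\one_{[n]}-w,\qquad S=\{i:w_i>\vartheta_h\}.
\]
Since $g\leq\vartheta_h<n^{-2}$, we have $S\in\cS$, and $w_i\geq g$ for $i\in S$. For every $S'\subseteq[n]$,
\begin{equation}
\label{eqn:select}
 \iprod{\mathbf c}{\one_{S'}-\one_S}=\sum_{i\in S'\triangle S}|w_i-\vartheta_h|\geq0 .
\end{equation}

For $i\in S$, let $z^i=(u^i,z^i_1,\dots,z^i_L)$ be the projection of $z$ onto $K_i$. Choose a distribution $\pi_i$ on records accepted by $i$ whose mean encoding is $z^i$. Put
\[
 \Delta=\max_{i\in S}\norm{z-z^i},\qquad\beta_i=\iprod{\mathbf c}{u^i-\one_S}\geq0 .
\]
Compare the objective at $z$ with its value at the encoding of the true record of $S$, which lies in every $K_i$. Since $\iprod{\mathbf c}{u-\one_S}\geq\beta_i-2\Delta$, we obtain, for each $i\in S$,
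\[
 \frac g2\Delta^2+\lambda(\beta_i-2\Delta)\leq\lambda^2L .
\]
Now use $2\lambda\Delta\leq g\Delta^2/4+4\lambda^2/g$ and $L+4/g\leq L/g$. This gives $g\Delta^2/4+\lambda\beta_i\leq\lambda^2L/g$. Therefore
\begin{equation}
\label{eqn:close}
 \Delta\leq\frac{2\lambda\sqrt L}{g}\leq\zeta,\qquad\beta_i\leq\frac{\lambda L}{g}=g\zeta .
\end{equation}
In particular, for every $h$,
\begin{equation}
\label{eqn:bounded}
 \norm z\leq\sqrt{2L}+1,\qquad\norm{z_L-a_s}\leq3 .
\end{equation}

Call $h$ \textit{good} if $|w_i-\vartheta_h|\geq g$ for all $i\in[n]$. The open intervals $(\vartheta_h-g,\vartheta_h+g)$ are disjoint, so at most $n$ indices are not good. If $h$ is good, then the quantity in \eqref{eqn:select} is at least $g$ for every $S'\neq S$. By \eqref{eqn:close}, for each $i\in S$,
\begin{equation}
\label{eqn:wrongset}
 \pi_i(\text{the set in the record is not }S)\leq\zeta .
\end{equation}

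\textbf{Fourth}, we show that for good $h$ the minimizer follows the true record $(S,q_1^*,\dots,q_L^*)$. Let $e_{i,t}=\pi_i(q_t\neq q_t^*)$ and $e_t=\max_{i\in S}e_{i,t}$, with $e_0=0$. Near-orthogonality gives
\[
 (1-\theta)e_{i,t}\leq1-\iprod{z^i_t}{a_{q_t^*}}\leq(1+\theta)e_{i,t}.
\]
By \eqref{eqn:close}, the middle expression differs by at most $2\zeta$ between any two members of $S$.

Let $i$ own step $t$ under $S$. If a record accepted by $i$ has set $S$ and $q_{t-1}=q_{t-1}^*$, then $q_t=q_t^*$. Hence $e_{i,t}\leq e_{t-1}+\zeta$ by \eqref{eqn:wrongset}. It follows that $(1-\theta)e_t\leq(1+\theta)(e_{t-1}+\zeta)+2\zeta$. Since $(1+\theta)/(1-\theta)=1+1/L$,
\[
 e_t\leq\left(1+\frac1L\right)(e_{t-1}+3\zeta).
\]
Thus $e_L\leq9L\zeta$. As $q_L^*=(s,0)$, we conclude that $\norm{z_L-a_s}\leq\zeta+2e_L\leq19L\zeta\leq1/20$.

\textbf{Finally}, we average over the $60n$ copies, using \eqref{eqn:bounded} for those that are not good:
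\[
 \norm{Az_w-a_s}\leq\frac1{20}+\frac{3n}{60n}=\frac1{10}.
\]
Also $\norm{z_w}\leq\rho\triangleq\sqrt{60n}\,(\sqrt{2L}+1)$. This proves (iii).
\end{proof}

\subsection{Choice of parameters}

Given the bandwidth $B$, put
\[
 \ell_{\max}=\lceil\log_2(2B)\rceil+2n+7,\qquad m=c_1\ell_{\max},
\]
where $c_1$ is a large absolute integer. For large $c$, the condition $d\geq n^c\log_2(2B)$ implies $d-1\geq n^{c_0}m$. So Lemma~\ref{lem:embed} applies in dimensions $d-1$ and $d$.

\begin{lemma}
\label{lem:views}
Let $\ell\leq\ell_{\max}$, and fix a blocking schedule for $C$ with at most $2^n$ rounds. Run an algorithm of bandwidth $B$ on the costs $G_i$, or on costs obtained from them by adding a fixed function and making a fixed linear change of variables. If $b(S)=b'(S)$ for all $S\not\subseteq C$, then the views under $\cD_b$ and $\cD_{b'}$ have total variation distance at most $1/100$.
\end{lemma}

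\begin{proof}
By Lemma~\ref{lem:embed}(ii), the algorithm can be simulated exactly with replies of fixed length and with $M\leq2^nnB(1+n^{c_0}m^2)$ bits in all. The bound in Lemma~\ref{lem:hide} is then at most $2^{O(\ell_{\max})}m2^{-m/2}$, where the implied constant does not depend on $c_1$. This is at most $1/100$ when $c_1$ is large.
\end{proof}

In the lower bounds below we use the schedule of Lemma~\ref{lem:schedule}, which has $\lfloor\Lambda\rfloor\leq2^n$ rounds. The proofs use only that it is blocking and has at most $2^n$ rounds.

\subsection{Proof of Theorem~\ref{thm:weights}}
\label{app:weights}

\begin{proof}
\textbf{Part (a).} Take $C=[n]$, $\ell=7$ and $Q_i=G_i$. Write $\cD_s$ for $\cD_b$ when $b$ is the constant function $s$. Let $\mathcal E_s$ be the event $\norm{A\widehat x-a_s}\leq3/5$. Distinct vectors $a_s$ are at distance at least $\sqrt{8/5}>6/5$, so these events are disjoint.

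Hence some $s\in V_0$ has $\Pr(\mathcal E_s)\leq1/128$ under $\cD_0$. By Lemma~\ref{lem:views}, $\Pr(\mathcal E_s)<1/10$ under $\cD_s$. Fix tables in the support of $\cD_s$ for which this bound holds over the algorithm's randomness alone. By Lemma~\ref{lem:embed}(iii), if $\norm{\widehat x-z_w}\leq1/2$ for some $k$-admissible $w$, then $\mathcal E_s$ occurs. The other stated properties are in Lemma~\ref{lem:embed}.

\textbf{Part (b).} We prove a claim for general $f$, which we also use later:
\begin{equation}
\label{eqn:committee}
 \text{if $C$ has no faulty member, then }\norm{x^C-x_S}\leq\delta/2\text{ for some }S\subseteq C\text{ with }|S|=k.
\end{equation}
For $f=0$ the only committee is $[n]$, and Step~3 outputs $x^{[n]}$. So the claim gives (b).

\textbf{First}, the family $\cF_C$ exists. A uniformly random $k$-subset of $C$ misses a given $r$-subset of $C$ with probability $1/\Lambda$. Take $\lceil n\Lambda\rceil$ independent samples. They all meet the given subset with probability at most $e^{-n}$, and there are at most $2^n$ subsets to consider.

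\textbf{Second}, some run finishes. In every round some $S\in\cF_C$ contains no straggler. As long as no run has finished, the run of $S$ is waiting for some member of $S$. That member is therefore asked for a gradient that one of the runs needs, and it delivers it. All runs together need at most $k\lceil n\Lambda\rceil J$ gradients, so some run finishes within that many rounds.

\textbf{Third}, a gradient step of size $1/\mu$ on a $\mu$-smooth, $\gamma$-strongly convex function multiplies the distance to the minimizer by at most $1-1/\kappa$. After $J$ steps from $0$, this distance is at most $e^{-J/\kappa}\Gamma\leq\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Take $\ell=1$, identify $V_0$ with $\{0,1\}$, and apply Lemma~\ref{lem:embed} in dimension $d-1$.

\textbf{First}, we copy the common result into one extra coordinate $y$. Let $\xi(z)=\iprod{Az}{a_1-a_0}$, a linear function of norm at most $2$. If all results equal $s$, then for every $k$-admissible $w$,
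\begin{equation}
\label{eqn:sign}
 (2s-1)\,\xi(z_w)\geq\frac45-\frac2{10}>\frac12 .
\end{equation}
Fix a smooth function $\varphi:\R\to[-1,1]$ that equals $-1$ on $(-\infty,-1/2]$ and $1$ on $[1/2,\infty)$. The Hessian of $(z,y)\mapsto\varphi(\xi(z))\sin y$ has norm bounded by an absolute constant. Choose an absolute constant $\beta\in(0,1)$ such that $\beta$ times this bound is at most $1/2$. Define
\[
 \widetilde G_i(z,y)=G_i(z)+\nu\left(\frac{y^2}2-\beta\,\varphi(\xi(z))\sin y\right).
\]
This function is $3$-smooth and $(\nu/2)$-strongly convex.

Let $y_0\in(0,1)$ solve $y_0=\beta\cos y_0$. Suppose that all results equal $s$. By \eqref{eqn:sign}, $\varphi\circ\xi$ is constant and equal to $2s-1$ near $z_w$. So the gradient of $\sum_iw_i\widetilde G_i$ vanishes at $(z_w,(2s-1)y_0)$, and this point is its minimizer.

\textbf{Second}, we rescale. Put $\alpha=\epsilon/(2\rho)$ and $K=\sqrt{\kappa\nu/6}$. For large $c$ we have $K\geq1$. Let
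\[
 Q_i(z,y)=\widetilde G_i\left(\frac z\alpha,\frac y{\alpha K}\right).
\]
Each $Q_i$ is $\mu$-smooth and $\gamma$-strongly convex with $\mu=3/\alpha^2$ and $\gamma=\nu/(2\alpha^2K^2)$, so $\mu/\gamma=\kappa$. If all results equal $s$, then
\begin{equation}
\label{eqn:minimizers}
 x_w=\left(\alpha z_w,\;(2s-1)\alpha Ky_0\right)\quad\text{for every $k$-admissible }w.
\end{equation}
These points are within $2\alpha\rho=\epsilon$ of each other, and they have norm at most $\sqrt\kappa\,\epsilon$. In particular, the costs are $(f,p;\epsilon)$-redundant and satisfy both assumptions. Moreover, for large $c$,
\begin{equation}
\label{eqn:gap}
 \alpha Ky_0=\epsilon\sqrt{\frac{\kappa\nu y_0^2}{24\rho^2}}\geq\sqrt{\kappa/n^c}\;\epsilon .
\end{equation}

\textbf{Third}, we define two executions. Partition $[n]$ into a committee $C$ and two sets $F_0,F_1$ of $f$ agents each. Use a blocking schedule for $C$. For $s\in\{0,1\}$ let
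\[
 b_s(S)=\begin{cases}s,&S\subseteq C,\\0,&S\cap F_0\neq\varnothing,\\1,&\text{otherwise.}\end{cases}
\]
In execution $s$, tables are drawn from $\cD_{b_s}$, and all agents follow the algorithm with the costs $Q_i$ built from these tables. The faulty agents are those of $F_{1-s}$.

It remains to specify the true costs of the faulty agents. Every set $S$ with $b_s(S)\neq s$ meets $F_{1-s}$. For each such $S$, choose one $i\in S\cap F_{1-s}$ and add $1$ to every entry of $P_{S,i,T}$. The true costs are those built from the modified tables. The non-faulty agents' costs are unchanged, and all results now equal $s$. So the true costs have the properties shown above, and the last coordinate of $x_\cH$ is $(2s-1)\alpha Ky_0$.

\textbf{Finally}, $b_0$ and $b_1$ agree on all $S\not\subseteq C$. Let $\widehat y$ be the last coordinate of the output. Lemma~\ref{lem:views} gives
\[
 \Pr(\widehat y\geq0\text{ in execution }0)+\Pr(\widehat y<0\text{ in execution }1)\geq0.99 .
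\]
In one of the two executions, the error is therefore at least $\alpha Ky_0$ with probability at least $0.49$. Fix tables for which this holds over the algorithm's randomness alone, and apply \eqref{eqn:gap}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Fix a set $\cH$ of $n-f$ non-faulty agents. In both algorithms each committee asks each of its members for at most one gradient per round, so the bandwidth is at most $\binom n{2f}$.

\textbf{First}, we analyze Step~3. We claim that
\begin{equation}
\label{eqn:selection}
 \text{if }\norm{x^C-x_\cH}\leq\varrho\text{ for all committees }C\subseteq\cH,\text{ then }\norm{\widehat x-x_\cH}\leq2\varrho .
\end{equation}
Since $\cH$ is a candidate, the ball of the chosen set $U$ has radius at most $\varrho$. The set $U\cap\cH$ has at least $n-2f$ members, so it contains a committee $C$. Both $\widehat x$ and $x_\cH$ are within $\varrho$ of $x^C$, which proves the claim. The points $x^C$ of committees with faulty members may be arbitrary.

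\textbf{Second}, by \eqref{eqn:committee} and redundancy, \eqref{eqn:selection} applies to Algorithm~\ref{alg} with $\varrho=\epsilon+\delta/2$. This proves (a).

\textbf{Third}, for (b) we replace Steps~1 and 2 as follows. Each committee $C$ starts at $x=0$ and, in round $t$, moves to $x^+=x-\eta\nabla Q_S(x)$, where $S=C\setminus R_t$ and $\eta=1/(2\mu)$.

Let $C\subseteq\cH$, and write $v=\nabla Q_S(x)$. Since $|S|\geq k$, we have $\norm{x_S-x_\cH}\leq\epsilon$. Smoothness and strong convexity give
\[
 \iprod v{x-x_S}\geq\max\left\{\norm v^2/\mu,\;\gamma\norm{x-x_S}^2\right\}.
\]
Using $2\eta\epsilon\norm v\leq\eta^2\norm v^2+\epsilon^2$, and then $\norm{x-x_S}^2\geq\frac12\norm{x-x_\cH}^2-\epsilon^2$, we obtain
\begin{align*}
 \norm{x^+-x_\cH}^2&\leq\norm{x-x_\cH}^2-2\eta\iprod v{x-x_S}+2\eta^2\norm v^2+\epsilon^2\\
 &\leq\norm{x-x_\cH}^2-\frac1{2\kappa}\norm{x-x_S}^2+\epsilon^2\\
 &\leq\left(1-\frac1{4\kappa}\right)\norm{x-x_\cH}^2+\frac32\epsilon^2 .
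\end{align*}
After $8J$ rounds, $\norm{x^C-x_\cH}^2\leq\delta^2/4+6\kappa\epsilon^2$. Now apply \eqref{eqn:selection} with $\varrho=\sqrt{6\kappa}\,\epsilon+\delta/2$, and use $2\sqrt6<5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variants}}

\begin{proof}
\textbf{Part (i).} Divide the rounds into $r+1$ blocks of length $J$. In each block, each committee $C$ restarts gradient descent at $0$, with step size $1/\mu$, on the average cost of its responding members. The set $C\setminus R_t$ changes at most $r$ times, so it is constant during some block. Let $x^C$ be the result of the first such block. Then \eqref{eqn:selection} applies with $\varrho=\epsilon+\delta/2$.

\textbf{Part (ii).} Each committee $C$ runs $J$ steps of gradient descent on $Q_C$, waiting $\tau+1$ rounds per step. Again \eqref{eqn:selection} applies with $\varrho=\epsilon+\delta/2$. For the lower bound, follow the schedule of Theorem~\ref{thm:lower} for $\min\{\tau,\lfloor\Lambda\rfloor\}$ rounds, and let nobody straggle afterwards.

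\textbf{Part (iii).} Write $N=2^h$. Each round lies in $h+1$ dyadic intervals. The number $Y$ of outages that cover a given round satisfies $\E2^Y\leq e^{8(h+1)}\leq2^{12(h+1)}$. So the probability that some round has more than $r$ stragglers is at most $2^{13(h+1)-r}\leq2^{-r/2}$.

Fix $S\in\cS$. Call a dyadic interval \textit{free} if it was not drawn as an outage for any member of $S$. These events are independent, and each has probability at most $(1-8/n)^{n/2}\leq e^{-4}$. In the binary tree of dyadic intervals, consider the cluster of free intervals all of whose ancestors are free. There are at most $4^n$ subtrees with $n$ nodes that contain the root. So the cluster has at least $n$ nodes with probability at most $(4e^{-4})^n$. A union bound over $S$ gives at most $(8e^{-4})^n\leq4^{-n}$.

Suppose that the cluster has fewer than $n$ nodes. The single rounds in the cluster and the maximal dyadic intervals outside it partition the rounds into at most $2n\leq T/2$ intervals. Each interval of the second kind is an outage of a member of $S$. So the schedule is blocking for every committee, and the proof in Appendix~\ref{app:lower} applies.

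\textbf{Part (iv).} Divide the agents into $n_0$ non-empty groups of size at most $2n/n_0$. Apply the construction of Appendix~\ref{app:lower} to a system with one agent per group, with bandwidth $nB$, no faults, and
\[
 k_0=n_0/4,\qquad p_0=3n_0/4,\qquad r_0=\lfloor rn_0/(2n)\rfloor\leq p_0 .
\]
Its number of rounds is $\binom{n_0}{r_0}/\binom{p_0}{r_0}\geq(4/3)^{r_0}$. Give each original agent the cost of its group, and let it straggle exactly when its group does. At most $r$ agents then straggle per round. The system of groups can simulate any algorithm of bandwidth $B$ for the original system.

A set of at least $n-r\geq n/2$ agents gives each group weight at most $4/n_0=1/k_0$. These weights are $k_0$-admissible in the system of groups. By \eqref{eqn:minimizers}, the original system is $(0,r;\epsilon)$-redundant, and the minimizers of all these sets have the same last coordinate as in the system of groups. The lower bound therefore carries over.
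\end{proof}

\section{Proof of the theorem in Section~\ref{sec:nonconvex}}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
\textbf{Part (a).} Take $C=[n]$ and $\ell=\ell_{\max}$, and let $G_i$ be the costs of Lemma~\ref{lem:embed}. Suppose that all results equal $s$. For $S\in\cS$, let $z_S$ minimize the average $G_S$. The points $z_S$ all lie in an ellipsoid that depends only on $s$. We modify the costs inside this ellipsoid so that the minimizers merge.

\textbf{First}, we define the costs. Let $\eta=1/(100\rho^2)$ and
\[
 W(z)=\norm{Az-a_s}^2+\eta\norm z^2,\qquad x^*=\arg\min W,\qquad E_s=\{z:W(z)<1/4\}.
\]
Then $W(x^*)\leq W(z_S)\leq1/50$, and so $\norm{x^*}\leq2\rho$. The ellipsoid $E_s$ lies in the ball of radius $5\rho$ about $0$. The ellipsoids for different $s$ are disjoint, because $\norm{a_s-a_{s'}}>1$. The function $\sqrt W$ is $\sqrt{1.01}$-Lipschitz. Hence, whenever $W(z')\leq1/50$,
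\begin{equation}
\label{eqn:levels}
 W(z)\geq\tfrac18\;\Longrightarrow\;\norm{z-z'}>\tfrac15,\qquad W(z)\geq\tfrac14\;\Longrightarrow\;\norm{z-z'}>\tfrac13 .
\end{equation}

Fix a smooth non-decreasing function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Define
\[
 Q_i=(1-\chi(W))\,W+\chi(W)\,G_i .
\]
Outside $E_s$, the values and gradients of $Q_i$ and $G_i$ agree. By \eqref{eqn:levels}, $Q_i=W$ within distance $1/5$ of $x^*$. For every non-empty set $S$,
\begin{equation}
\label{eqn:gradient}
 \nabla Q_S=\chi(W)\,\nabla G_S+\left[1-\chi(W)+\chi'(W)(G_S-W)\right]\nabla W .
\end{equation}

By Lemma~\ref{lem:embed}(i), $\norm{\nabla G_i(0)}^2\leq4G_i(0)\leq4n^{c_0}$. So on the ball of radius $5\rho$, every factor in \eqref{eqn:gradient} is bounded and Lipschitz with constants $n^{O(1)}$. Outside that ball, $\nabla Q_i=\nabla G_i$. The sphere cuts any segment into at most three pieces, and $\nabla Q_i$ is continuous. Therefore each $Q_i$ is $\mu_0$-smooth for some $\mu_0\leq n^{O(1)}$.

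\textbf{Second}, we verify Assumption~\ref{assum:pl}. Let $S\in\cS$. Since $G_S\geq1$, we have $Q_S\geq\min\{W,1\}\geq W(x^*)=Q_S(x^*)$. We claim that
\begin{equation}
\label{eqn:errorbound}
 \norm{\nabla Q_S(z)}\geq\gamma_0\norm{z-x^*}\quad\text{for all }z,\qquad\text{where }\gamma_0=\frac{\min\{\nu,\eta\}}{16\rho}.
\end{equation}

If $W(z)\leq1/8$, then $\nabla Q_S(z)=\nabla W(z)$. The claim holds because $W$ is $2\eta$-strongly convex.

Suppose that $W(z)>1/8$. Strong convexity of $W$ and of $G_S$ gives
\begin{align*}
 \iprod{\nabla W(z)}{z-z_S}&\geq W(z)-W(z_S)+\eta\norm{z-z_S}^2\geq\eta\norm{z-z_S}^2,\\
 \iprod{\nabla G_S(z)}{z-z_S}&\geq\nu\norm{z-z_S}^2 .
\end{align*}
Wherever $\chi'(W)\neq0$ we have $W<1/4<G_S$, so the bracket in \eqref{eqn:gradient} is at least $1-\chi(W)$. Taking the inner product of \eqref{eqn:gradient} with $z-z_S$ therefore gives
\[
 \norm{\nabla Q_S(z)}\geq\min\{\nu,\eta\}\norm{z-z_S}.
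\]
By \eqref{eqn:levels}, $\norm{z-z_S}>1/5$. Hence $\norm{z-x^*}\leq\norm{z-z_S}+3\rho\leq16\rho\norm{z-z_S}$. This proves \eqref{eqn:errorbound}.

So $x^*$ is the only stationary point of $Q_S$. By smoothness,
\[
 Q_S(z)-Q_S(x^*)\leq\frac{\mu_0}2\norm{z-x^*}^2\leq\frac{\mu_0}{2\gamma_0^2}\norm{\nabla Q_S(z)}^2 .
\]
For large $c$, both assumptions thus hold with $\mu=1/\gamma=\Gamma=n^c$.

\textbf{Third}, we show that the algorithm does not find $E_s$. Run it for $\lfloor\Lambda\rfloor$ rounds on the unmodified costs $G_i$; if it produces no output, take the output to be $0$. Let $\mathcal E_s$ be the event that a query point or the output lies in $E_s$. This event is determined by the server's view.

There are at most $2^nnB+1$ such points, and the ellipsoids are disjoint. So under $\cD_0$, some $s\in V_0$ has
\[
 \Pr(\mathcal E_s)\leq(2^nnB+1)\,2^{-\ell_{\max}}\leq\frac1{128}.
\]
By Lemma~\ref{lem:views}, $\Pr(\mathcal E_s)<1/10$ under $\cD_s$. Fix tables in the support of $\cD_s$ for which this bound holds over the algorithm's randomness alone, and form the costs $Q_i$.

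The algorithm is first-order. Unless $\mathcal E_s$ occurs, it therefore receives the same replies on the $Q_i$ as on the $G_i$, and its output lies outside $E_s$. By \eqref{eqn:levels}, the output is then at distance more than $1/3$ from $x^*$.

\textbf{Part (b).} As in Appendix~\ref{app:weights}, some run completes $J$ steps of gradient descent on a function $Q_S$ with $|S|=k$. We use two facts from \citep{karimi2016} about a $\mu$-smooth function that has a unique minimizer $x^*$ and satisfies the Polyak--\L{}ojasiewicz inequality with constant $\gamma$. A gradient step of size $1/\mu$ multiplies the optimality gap by at most $1-\gamma/\mu$, and the optimality gap at $x$ is at least $\frac\gamma2\norm{x-x^*}^2$. The initial gap is at most $\mu\Gamma^2/2$. Hence
\[
 \norm{\widehat x-x^*}^2\leq\kappa\Gamma^2e^{-J/\kappa}\leq\delta^2 .\qedhere
\]
\end{proof}

\end{document}
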